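# Asymptotic Fuel Cost of Debris Removal Tours Between Circular Orbits Using Natural Precession

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-thrust vehicle must meet $n$ out of $N$ debris on circular orbits within a duration $T$. It follows Edelbaum's averaged dynamics with $J_2$ nodal precession, and the selection, the order, the dates and the control are all optimized. The debris are independent, with uniform nodes and a bounded, lower semicontinuous density in velocity and inclination. For $\log N\ll n\ll N$ and $N^{-1/4}\ll T/n\ll N^{1/2}$, the minimum velocity impulse is shown to be equivalent to $c_*\,n^{4/3}(hNT)^{-1/3}$. The factor $h$ is explicit, and $c_*$ is a universal constant between 0.21 and 0.89. The order of magnitude of the cost is also found up to complete removal, for constellation shells, sun-synchronous families and spread populations, when the thrust is sufficient.

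## 1. Introduction

The precession caused by the Earth flattening lets a debris removal vehicle change its Right Ascension of Ascending Node (RAAN) by waiting on a drift orbit. Cerf [1] added this effect to Edelbaum's low-thrust model [2] and analyzed the minimum-fuel transfer between two given orbits. His purpose was to size vehicles that visit many debris. The quantity needed for that purpose is the cost of the best complete mission. It does not follow from the cost of one transfer, because the debris drift relative to each other and each choice changes the later opportunities.

The mission problem has been treated mostly by computation.

- In [3,4] the selection, the order and the dates are optimized numerically for given lists of debris. Other low-thrust planners are developed in [5,6].
- In [7] a large constellation is inspected with a greedy rule that trades fuel against time.
- In [8,9] fast approximations are built for the cost of a transfer or of a sequence.

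These methods produce good missions for a given instance. They do not establish how the optimum depends on the duration, the number of removals and the population. We know of no theorem giving this dependence.

Laws of this kind exist for fixed targets.

- The Beardwood–Halton–Hammersley theorem [10] gives the asymptotic length of the shortest tour through random points.
- For vehicles with differential constraints, the minimum tour duration is obtained up to constant factors in [11].
- The number of random points that a constrained curve can collect is studied in [12,13,14].

Here the targets move at different rates, a rendezvous must match the rate as well as the position, and fuel and time are separate budgets.

The main result (Theorem 1) is a sharp law for the model of [1]. It applies to a large random population, spread in velocity and inclination, of which a small fraction is removed. The optimal cost per debris is asymptotically a universal constant times $(hN\tau)^{-1/3}$, where $\tau$ is the mean time per debris. The admissible range of $\tau$ includes any fixed removal rate. Theorem 2 gives the cost up to constant factors, including complete removal and thinner populations. The lower bounds cover every admissible control, so no thrust structure is assumed.

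Several classical ideas are used: path counting as in [11,13], the strip tour of [10], coarse-graining as in first passage percolation [15], and the concentration inequality of [16]. The main difficulty is to chain near-optimal pieces of trajectory without counting the same debris twice. It is overcome in §3.4 with the help of the differential precession itself.

## 2. Problem Formulation and Analysis

This section defines the mission problem, states the two theorems and proves the second one.

### 2.1 Dynamics

A circular orbit is described by its velocity $V$, its inclination $I$ and its RAAN $\Omega$. The controls are the acceleration level $f\in[0,f_{\max}]$ and the thrust angle $\beta$. The model of [1] is

$$\dot V=-f\cos\beta,\qquad \dot I=\frac{2}{\pi V}f\sin\beta,\qquad \dot\Omega=-kV^7\cos I, \tag{1}$$

with $k\approx1.043\times10^{-33}\ \mathrm{s^6/m^7}$. Let $x\in\mathbb R^2$ be the point with polar coordinates $(V,\pi I/2)$, and let $w(x)=-kV^7\cos I$. Eq. (1) becomes

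$$|\dot x|=f\le f_{\max},\qquad \dot\Omega=w(x). \tag{2}$$

The velocity impulse $\int f\,dt$ is thus the length of the plane curve $x(t)$. This representation underlies Edelbaum's cost formula [2].

The allowed orbits form a region $D$ defined by $V_1\le V\le V_2$ and $I_1\le I\le I_2$, with $0<V_1<V_2$ and $0\le I_1<I_2\le\pi$. The function $w$ is smooth near $D$, and its gradient does not vanish:

$$g(x)=|\nabla w(x)|=kV^6\sqrt{49\cos^2I+\tfrac{4}{\pi^2}\sin^2I}. \tag{3}$$

The extreme values of $g$ on $D$ are denoted $g_{\min}$ and $g_{\max}$.

To assess the benefit of an active RAAN control, we also consider the wider model

$$|\dot x|\le f\le f_{\max},\qquad |\dot\Omega-w(x)|\le\kappa f, \tag{4}$$

with a fixed constant $\kappa$ and the same cost $\int f\,dt$. Eq. (2) is meant unless Eq. (4) is mentioned.

### 2.2 Optimal Control Problem

Debris $j$, for $1\le j\le N$, has the orbit $x_j\in D$ and the RAAN $\Omega_j+w(x_j)t$. The vehicle *meets* it when their orbits are equal and their RAAN are equal modulo $2\pi$. Anomaly phasing, stay durations, drag and eclipses are neglected.

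**Mission problem.** Find the infimum $\Delta V^*$ of the cost over the trajectories in $D$ that meet $n$ distinct debris during $[0,T]$. The initial and final states are free. If no such trajectory exists, $\Delta V^*=\infty$.

The mean time per debris is $\tau=T/n$. A population is called *random* when the $x_j$ are independent with a common law, and the $\Omega_j$ are independent, uniform, and independent of the $x_j$. Physical units are fixed throughout.

### 2.3 Cost Laws

**Theorem 1 : Sharp cost of selective removal.** *Consider a random population whose orbits have a bounded density $\rho$ in the $x$ plane, lower semicontinuous in the interior of $D$. Set*

$$h=\frac1{2\pi}\sup_{\operatorname{int}D}\rho g,\qquad \delta=(hN\tau)^{-1/3}. \tag{5}$$

*Keep $D$, $\rho$ and $f_{\max}>0$ fixed, and let $N\to\infty$ with*

$$n/\log N\to\infty,\qquad n/N\to0,\qquad N\tau^4\to\infty,\qquad \tau^2/N\to0. \tag{6}$$

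*Then, almost surely,*

$$\Delta V^*\sim c_*\,n\,\delta=c_*\,\frac{n^{4/3}}{(hNT)^{1/3}}. \tag{7}$$

*The number $c_*$ depends on none of the data, and $0.21<c_*<0.89$. If in addition $\tau\to\infty$, Eq. (7) also holds for the model Eq. (4), with the same $c_*$.*

Continuous densities are allowed, as are uniform densities on open sets. The last two conditions in Eq. (6) hold when $\tau$ is constant.

For the second theorem, fix $p\in\{0,1,2\}$ and a bi-Lipschitz embedding $\varphi$ of $[0,1]^p$ into the interior of $D$. Its image is a single orbit for $p=0$, a curve such as a sun-synchronous family for $p=1$, and a region for $p=2$. Set

$$\delta_p=\max\left\{(N\tau)^{-1/(p+1)},\ N^{-1/p}\right\}, \tag{8}$$

where the second term is omitted for $p=0$.

**Theorem 2 : Order of the cost up to complete removal.** *Let $x_j=\varphi(u_j)$ and $2\le n\le N$. The following holds with positive constants $c,C$ that depend only on $D$ and $\varphi$, and in (b) on the density bound.*

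*(a) If $\delta_p\le c\min(1,f_{\max}\tau)$, then $\Delta V^*\le Cn\delta_p$ for every choice of the $u_j$ and $\Omega_j$.*

*(b) If the population is random, the $u_j$ have a bounded density and $n\ge\log N$, then $\Delta V^*\ge cn\delta_p$ with probability at least $1-e^{-n}$.*

No trajectory costs more than $f_{\max}n\tau$. By (b), the thrust condition in (a) is therefore necessary up to a constant factor.

### 2.4 Lower Bound

**Property 1 : Probability of a cheap mission.** *Consider a random population such that $\mathbb P(|x_1-x|\le r)\le Ar^p$ for all $x$ and all $r>0$, with $p\in\{0,1,2\}$. Let $q=n-1\ge1$ and $H=Ag_{\max}/2\pi$. For every $\ell>0$,*

$$\mathbb P(\Delta V^*<q\ell)\le N\left(30\,HN\,\frac Tq\,\ell^{p+1}\right)^q. \tag{9}$$

*For $p\ge1$ this probability is also at most $N(4AN\ell^p)^q$.*

*Proof.* Fix a time window of length $s$ and two distinct debris, with orbits $x$ and $x'$. Let $d$ be the least cost of a transfer from the first to the second within the window. By flying along with the debris at both ends, we may assume that the transfer fills the window.

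Suppose that a transfer costs less than $r$. Then $|x'-x|<r$, and at every date the vehicle rate $w$ satisfies $|w-w(x)|+|w-w(x')|\le g_{\max}r$. The rate therefore stays within $g_{\max}r/2$ of $(w(x)+w(x'))/2$. The final RAAN lies in an arc of length at most $g_{\max}rs$, determined by the first debris and by $x'$. Conditionally on the first debris, we obtain for $\alpha>0$

$$\mathbb P(d<r)\le Hsr^{p+1},\qquad \mathbb E\,e^{-\alpha d}\le Hs\,\frac{(p+1)!}{\alpha^{p+1}}. \tag{10}$$

A mission may be assumed to start on its first debris, so its rendezvous dates are $0=t_0\le\dots\le t_q\le T$. Set $\eta=1.25\,T/q$, $k_i=\lfloor t_i/\eta\rfloor$ and $m_i=k_i-k_{i-1}$. Leg $i$ lies in the window $[k_{i-1}\eta,(k_i+1)\eta]$, of length $(m_i+1)\eta$. Moreover $1.25\sum m_i\le q$. If the mission costs less than $q\ell$, the least costs $d_i$ in these windows satisfy

$$\exp\Big(\alpha q\ell-\alpha\sum d_i+q-1.25\sum m_i\Big)\ge1.$$

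Sum the expectation of the left side over all $m_i\ge0$ and over the at most $N^{q+1}$ lists of distinct debris. Applying Eq. (10) successively, from the last leg to the first, gives

$$\mathbb P(\Delta V^*<q\ell)\le N\left[NH\,e^{\alpha\ell+1}\,\frac{(p+1)!}{\alpha^{p+1}}\,\frac{\eta}{(1-e^{-1.25})^2}\right]^q.$$

Take $\alpha=(p+1)/\ell$. We have $1.25/(1-e^{-1.25})^2<2.46$, and $2.46\,e^{p+2}(p+1)!/(p+1)^{p+1}<30$ for $p\le2$. This proves Eq. (9).

For the second bound, ignore the dates and take $d=|x'-x|$. Then $\mathbb E\,e^{-\alpha d}\le A\,p!/\alpha^p$, and $\alpha=p/\ell$ gives the result. ∎

*Proof of Theorem 2(b).* The assumption of Property 1 holds because $\varphi$ is bi-Lipschitz. Take $\ell=2c\delta_p$, and use the bound that corresponds to the larger term in Eq. (8). Since $q\ge n/2$ and $N\le e^n$, the probability that $\Delta V^*<cn\delta_p$ is at most $e^n(C'c)^{n/2}$ for small $c$. This is at most $e^{-n}$ when $c$ is small enough. ∎

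### 2.5 Sweep Strategy

The upper bound comes from a simple rule: within a group of neighboring orbits, always go to the remaining debris with the lowest RAAN.

**Property 2 : Sweep of a group.** *Let $x_0$ be in the image of $\varphi$, and let $R,s>0$ satisfy $R\le c_1\min(1,f_{\max}s)$, where $c_1$ is a small constant. Suppose that the vehicle and $m$ debris have their orbits within $R$ of $x_0$. Suppose also that the RAAN of these debris lie in an arc of length $\Theta\le2\pi$ starting at the RAAN of the vehicle. Then all of them can be met with a cost at most $CmR$, in a duration at most $3ms+\Theta/(g_{\max}R)$.*

*Proof.* Subtract $w(x_0)t$ from all RAAN, and lift them to real numbers along the given arc. The debris rates then lie in $[-v,v]$, with $v=g_{\max}R$.

We first build a leg between two orbits within $R$ of $x_0$, with any duration at least $s$ and any prescribed mean rate in $[-2v,2v]$. Let $e=\nabla w(x_0)/g(x_0)$. Move uniformly to the drift orbit $x_0+\sigma e$ during the first quarter of the leg, wait there for one half, and move uniformly to the final orbit during the last quarter. For $|\sigma|\le4Rg_{\max}/g_{\min}$, the mean rate differs from $3g(x_0)\sigma/4$ by at most $v/4+O(R^2)$. When $R$ is small, it therefore takes every value in $[-2v,2v]$ as $\sigma$ varies. The leg stays in $D$, costs at most $CR$, and needs an acceleration at most $CR/s\le f_{\max}$.

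Now suppose that at the date $t$ no remaining debris is behind the vehicle. Let $E(t')$ be the lowest RAAN of the remaining debris at the date $t'$. Choose the first $t'\ge t+s$ such that

$$E(t')-\Omega(t)\le2v\,(t'-t).$$

This date exists because $E$ grows at a rate at most $v$. We also have $E(t')-\Omega(t)\ge-v(t'-t)$. A leg as above thus meets, at the date $t'$, a debris that realizes $E(t')$. No remaining debris is then behind the vehicle, and the rule can be repeated.

Each leg either lasts exactly $s$ or has the mean rate $2v$. On a leg of the first kind, $\Omega-vt$ decreases by at most $2vs$. On a leg of the second kind, it increases by $v$ times the duration. Its total increase is at most $\Theta$, because the vehicle ends on a debris. The legs of the second kind therefore last at most $2ms+\Theta/v$ in total, and the others last at most $ms$. ∎

*Proof of Theorem 2(a).* Let $r=B\delta_p$, where $B\ge1$ is a constant chosen below. Taking $c$ small afterwards ensures $r\le1$. Divide $[0,1]^p$ into $J\le4r^{-p}\le4N$ equal cells of side at most $r$, numbered so that consecutive cells are adjacent. Let $R=C_1r$ bound the radii of their images and the distances between the images of consecutive centers. Set $Q=\lfloor N/n\rfloor\ge N/2n$.

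- If $Q\le J$, split the list of cells into $Q$ runs of at most $2J/Q$ cells. One run contains $n$ debris. For each of its cells we use an arc of length $2\pi$.
- If $Q>J$, split the RAAN circle into $\lfloor Q/J\rfloor$ equal arcs. One pair of a cell and an arc contains $n$ debris at the date 0. The vehicle starts at the beginning of this arc.

In both cases at most $1+4Jn/N\le17n$ cells are used, and the arcs have a total length at most $8\pi Jn/N$. Keep exactly $n$ of these debris. Apply Property 2 in each cell with $s=\tau/10$, and move from one cell to the next at full thrust, at a cost at most $2R$.

The total cost is at most $CnR$. The total duration is at most

$$0.3\,T+\frac{8\pi Jn}{Ng_{\max}R}+\frac{34\,nR}{f_{\max}}\le T\left(0.3+\frac{C}{B^{p+1}}+\frac{CB\delta_p}{f_{\max}\tau}\right).$$

Choosing $B$ large and then $c$ small makes this at most $T$, and ensures the assumption of Property 2. ∎

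### 2.6 Solution Recap

Table 1 lists the orders of magnitude given by Theorem 2. Once $\tau^p>N$, more time improves the cost by at most a constant factor.

| Population | $n$ out of $N$, $\tau^p\le N$ | $n=N$, $\tau^p\le N$ | $\tau^p>N$ |
|---|---|---|---|
| Shell ($p=0$) | $n^2/(NT)$ | $N/T$ | Does not occur |
| Curve ($p=1$) | $n^{3/2}/(NT)^{1/2}$ | $N/T^{1/2}$ | $n/N$ |
| Region ($p=2$) | $n^{4/3}/(NT)^{1/3}$ | $N/T^{1/3}$ | $n/N^{1/2}$ |

Table 1 : Order of the optimal cost

## 3. Solution Method

This section proves Theorem 1. The mission is compared piece by piece with a reference problem that contains no physical parameter.

We use the following result on configuration functions [16]. Consider a property of finite sets that passes to subsets, such as being met by one trajectory. Let $Y$ be the size of the largest subset of $N$ independent points that has this property. Then $\operatorname{Var}Y\le\mathbb EY$, and for $u>0$

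$$\mathbb P(Y\ge\mathbb EY+u)\le e^{-u^2/(2\mathbb EY+2u/3)},\qquad \mathbb P(Y\le\mathbb EY-u)\le e^{-u^2/(2\mathbb EY)}. \tag{11}$$

The variance bound extends to finite Poisson processes by binomial approximation.

### 3.1 Reference Problem

The state is $(\xi,\theta)\in\mathbb R^2\times\mathbb R$. A *path* is a Lipschitz curve $\xi(t)$ together with an angle satisfying $\dot\theta=\xi_1$. Its length and its speed are those of $\xi$.

The targets have constant $\xi$ and obey the same equation for $\theta$. At the date 0 they form a Poisson process of unit intensity. The motion preserves volume, so the same holds at every date. The problem is invariant under translations of $t$ and $\theta$, under the maps $(\xi,\theta)\mapsto(\xi+X,\theta+X_1t)$, and under the reflection $(\xi,\theta)\mapsto(-\xi,-\theta)$.

Let $M(\ell,s)$ be the largest number of targets met by a path that starts from $(0,0)$ at the date 0, with length at most $\ell$ and duration at most $s$. Only the targets with $|\xi|\le\ell$ and $|\theta(0)|\le2\ell s$ can be met, so $M$ has a finite mean. Define

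$$m(a)=\mathbb EM(a,a),\qquad\gamma_-=\liminf_{a\to\infty}\frac{m(a)}a,\qquad\gamma_+=\limsup_{a\to\infty}\frac{m(a)}a.$$

The function $m$ is nondecreasing. The scaling $(\xi,t,\theta)\mapsto(\alpha\xi,\alpha't,\alpha\alpha'\theta)$ preserves the dynamics and multiplies volumes by $\alpha^3\alpha'$. For targets of intensity $\lambda$, it gives

$$\mathbb EM(\ell,s)=m\big((\lambda\ell^3s)^{1/4}\big). \tag{12}$$

**Property 3 : Connection.** *The state $(\xi,\theta)$ can be joined to $(\xi',\theta')$ in any duration $s>0$, with a length at most*

$$3|\xi'-\xi|+4\,|\theta'-\theta-s\xi_1|/s.$$

*Proof.* Uniform motion from $\xi$ to $\xi'$ leaves an angle error at most $|\theta'-\theta-s\xi_1|+s|\xi'-\xi|/2$. An error $\Delta$ is removed by adding to $\xi_1$ a triangular bump of height $2\Delta/s$. The bump adds at most $4|\Delta|/s$ to the length. ∎

**Property 4 : An explicit strategy.** *We have $\gamma_-^{-4/3}<0.89$.*

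*Proof.* Allow jumps of $\xi$ for the moment. For a target at $(\xi,\theta)$ at the date 0, set $u=|\theta+\xi_1|+|\theta|$. Jump to the rate $\theta+\xi_1$, wait for a unit time, and jump to the target. If the change of $\xi_2$ is shared proportionally between the two jumps, the cost is $(\xi_2^2+u^2)^{1/2}$. If $\theta$ lies between $0$ and $-\xi_1$, use instead a single jump at the date $-\theta/\xi_1$, which has the same cost.

Among the targets with $u\le u_0$, choose the one with the smallest positive $\xi_2$. The set $\{u\le u_0\}$ has area $2u_0^2$ in the $(\xi_1,\theta)$ plane. Hence $\xi_2$ is exponential with rate $2u_0^2$, and $(\xi_1,\theta)$ is uniform in this set. For $u_0=2^{1/6}$ the mean cost is at most

$$\left(\frac1{2u_0^4}+\frac{u_0^2}2\right)^{1/2}<0.973.$$

The single jump occurs with probability $1/2$, at a date uniform in $[0,1]$. The mean duration is thus $3/4$.

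Repeat from the new state. The targets with larger $\xi_2$ are unexplored, so the legs are independent and identically distributed. Each leg can be made Lipschitz with an arbitrarily small increase in cost and duration. A single jump becomes a short ramp centered at its date. A pair of jumps becomes a pair of short ramps, corrected by a small bump.

The law of large numbers and Eq. (12) now give $\gamma_-^{-4/3}\le0.973\,(3/4)^{1/3}<0.89$. ∎

### 3.2 Reduction to the Reference Problem

Fix $b>0$. Let $Z$ be the largest number of debris that can be met during $[0,T]$ with a cost at most $bn\delta$. Set

$$\nu=b^{3/4}n,\qquad\bar\delta=b^{1/4}\delta,\qquad\bar\tau=b^{-3/4}\tau.$$

The two budgets are then $\nu\bar\delta$ and $\nu\bar\tau$. Eqs. (5,6) give

$$hN\bar\delta^3\bar\tau=1,\qquad\bar\delta/\bar\tau\to0,\qquad\bar\delta\bar\tau\to0,\qquad\bar\delta=O(N^{-1/4}). \tag{13}$$

Given an origin $z=(x_0,\Omega_0,t_0)$, let $e^\perp$ be a unit vector normal to $\nabla w(x_0)$. The *chart* at $z$ uses the time $(t-t_0)/\bar\tau$ and the coordinates

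$$\xi_1=\frac{w(x)-w(x_0)}{g(x_0)\bar\delta},\qquad\xi_2=\frac{(x-x_0)\cdot e^\perp}{\bar\delta},\qquad\theta=\frac{\Omega-\Omega_0-w(x_0)(t-t_0)}{g(x_0)\bar\delta\bar\tau}. \tag{14}$$

In this chart the precession equation is exactly $\dot\theta=\xi_1$. The angle is defined modulo $P=2\pi/(g(x_0)\bar\delta\bar\tau)$, which tends to infinity. The differential of $x\mapsto\bar\delta\xi$ at $x_0$ is an isometry.

Hence, for each $\varepsilon>0$, there is a radius independent of $x_0$ and $N$ within which the following facts hold.

- The map $x\mapsto\xi$ is a diffeomorphism. The cost divided by $\bar\delta$ and the length of $\xi$ agree within a factor $1+\varepsilon$.
- Any fixed bound on the speed of $\xi$ implies $f\le f_{\max}$ for large $N$, because $\bar\delta/\bar\tau\to0$.
- The mean number of debris per unit volume of $(\xi,\theta)$ equals $\rho(x)g(x)/(2\pi h)$ within a factor $1+\varepsilon$. In particular it is at most $1+\varepsilon$.

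A given debris falls in a fixed bounded set of the chart with probability $O(1/N)$. The debris in this set can therefore be coupled with a Poisson process of the same intensity, with an expected number $O(1/N)$ of differing points. One point changes a maximal count by at most one. Mean counts in a bounded set thus equal their Poisson values up to $o(1)$, uniformly in $z$.

In the sequel $\varepsilon$ is small, and $C$ denotes constants that depend only on $D$. The parameters are chosen in the order $\varepsilon$, then a block size $a$, then $N\to\infty$.

### 3.3 Bound on All Trajectories

**Property 5 : Upper bound on the number of debris.** *Almost surely, $\limsup Z/\nu\le\gamma_-$.*

*Proof.* Assume that $\gamma_-$ is finite, and fix $\gamma'>\gamma_-$. Let $a\ge1/\varepsilon$.

*Cutting.* Along a trajectory, the quantity

$$\frac34\,\frac{\text{cost spent}}{\bar\delta}+\frac14\,\frac t{\bar\tau}$$

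increases continuously from 0 to at most $\nu$. Cut the trajectory at the multiples of $a$. This gives at most $\lceil\nu/a\rceil$ pieces. The scaled cost $\ell$ and duration $s$ of each piece satisfy $3\ell+s\le4a$.

*Labels.* We take the origins in a fixed grid. Its dates are the multiples of $\varepsilon a\bar\tau$. Its orbits form a maximal $\varepsilon a\bar\delta$-separated subset of $D$. Its RAAN are equally spaced, with a step between $\varepsilon^2a^2\bar\delta\bar\tau/2$ and $\varepsilon^2a^2\bar\delta\bar\tau$. To a piece starting at $(x,\Omega,t)$, assign a grid origin $z$ such that

$$\varepsilon a\bar\tau\le t-t_0<2\varepsilon a\bar\tau,\qquad|x-x_0|\le\varepsilon a\bar\delta,\qquad|\Omega-\Omega_0-w(x_0)(t-t_0)|\le\varepsilon^2a^2\bar\delta\bar\tau,$$

the last difference being taken modulo $2\pi$.

In the chart at $z$, Property 3 joins $(0,0)$ to the start of the piece with a length at most $C\varepsilon a$. The debris of the piece are therefore met by a reference path. Round its length and duration up to multiples $\ell',s'$ of $\varepsilon a$. They satisfy $3\ell'+s'\le4(1+C\varepsilon)a$. We call $(z,\ell',s')$ the *label* of the piece.

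There are at most $C_\varepsilon\bar\delta^{-3}\bar\tau^{-1}=C_\varepsilon hN$ possible first labels. From one origin to the next, the date changes by at most $Ca\bar\tau$ and the orbit by at most $Ca\bar\delta$. The new RAAN lies within $Ca^2\bar\delta\bar\tau$ of the value predicted by the rate $w(x_0)$. Each label thus has at most $C_\varepsilon$ possible successors, where $C_\varepsilon$ depends neither on $a$ nor on $N$. After enlarging $C_\varepsilon$, the number of label sequences is at most

$$N\,C_\varepsilon^{\,\nu/a+1}. \tag{15}$$

*A fixed label sequence.* Let $Y$ be the largest number of distinct debris met by a family of reference paths, one for each label, each within its budgets. Eq. (11) applies to $Y$. The arithmetic-geometric mean inequality gives $(\ell'^3s')^{1/4}\le(3\ell'+s')/4$. By Eq. (12) and §3.2, there is a constant $C_0$ depending only on $D$ such that

$$\mathbb EY\le\lceil\nu/a\rceil\,\big[m\big((1+C_0\varepsilon)a\big)+o(1)\big].$$

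By the definition of $\gamma_-$, there are arbitrarily large $a$ with $m((1+C_0\varepsilon)a)\le\gamma'(1+C_0\varepsilon)a$. For such $a$ and large $N$, we have $\mathbb EY\le(1+C\varepsilon)\gamma'\nu$. Eq. (11) yields

$$\mathbb P\big(Y\ge(1+C\varepsilon)\gamma'\nu+\varepsilon\nu\big)\le e^{-c_\varepsilon\nu},$$

where $c_\varepsilon>0$ does not depend on $a$.

*All sequences.* Choose $a$ as above and so large that $(\log C_\varepsilon)/a\le c_\varepsilon/2$. By Eq. (15),

$$\mathbb P\big(Z\ge(1+C\varepsilon)\gamma'\nu+\varepsilon\nu\big)\le C_\varepsilon N e^{-c_\varepsilon\nu/2}.$$

This is summable in $N$ because $\nu/\log N\to\infty$. Apply the Borel–Cantelli lemma, then let $\varepsilon\to0$ and $\gamma'\to\gamma_-$. ∎

### 3.4 Block Strategy

We now build a mission from blocks of fixed size. The next property shows that, at a small loss, a block can be given a deterministic final state and can take its targets in a deterministic thin set.

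**Property 6 : Template.** *Let $0<\gamma'<\gamma_+$, and let $\varepsilon$ be small. There exist a size $a$, a finite speed bound, a state $(v,\theta_e)$ with $|v|\le a$, and a set $W\subset\{|\xi|\le2a\}$ of area at most $6\varepsilon^4a^2$, with the following property.*

*Consider the paths from $(0,0)$ at the date 0 to $(v,\theta_e)$ at the date $(1+\varepsilon)a$ that obey the speed bound and have length at most $(1+11\varepsilon)a$. Let $M'$ be the largest number of targets, initially in $W\times[-2a^2,2a^2]$, met by one such path. Then $\mathbb EM'\ge(1-\varepsilon)\gamma'a$.*

*Proof.* Take a path counted in $M(a,a)$, and extend it to the duration $a$ with $\xi$ constant. Divide its trace by $a$ and parametrize it at constant speed on $[0,1]$. The result is a 1-Lipschitz curve starting at 0. These curves form a compact set for the uniform norm, so they are covered by finitely many balls of radius $\varepsilon^4$ centered at such curves. The value $\theta(a)/a^2$ lies in $[-1,1]$, which we cover by intervals of length $\varepsilon^2$.

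The paths thus fall into $J$ classes, where $J$ does not depend on $a$. Let $M_i$ be the largest count within class $i$. Then $M(a,a)=\max_iM_i$ and $\operatorname{Var}M_i\le\mathbb EM_i\le m(a)$. It follows that

$$m(a)\le\max_i\mathbb EM_i+J\sqrt{m(a)}.$$

Choose $a$ large with $m(a)\ge\gamma'a$. Some class then satisfies $\mathbb EM_i\ge(1-\varepsilon/2)\gamma'a$.

The traces of this class lie in the $\varepsilon^4a$-neighborhood $W$ of one curve of length at most $a$. The area of $W$ is at most $(2\varepsilon^4+\pi\varepsilon^8)a^2\le6\varepsilon^4a^2$. The paths of the class end within $\varepsilon^4a$ of the endpoint $v$ of this curve, with an angle within $\varepsilon^2a^2$ of a fixed value $\theta_c$.

Set $\theta_e=\theta_c+\varepsilon av_1$. By Property 3, each of these paths can be continued to $(v,\theta_e)$ in the duration $\varepsilon a$, with an extra length at most $11\varepsilon a$. Every path is Lipschitz, so monotone convergence gives a finite speed bound for which the mean count is at least $(1-\varepsilon)\gamma'a$. ∎

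**Property 7 : Lower bound on the number of debris.** *Almost surely, $\liminf Z/\nu\ge\gamma_+$.*

*Proof.* Fix $\gamma'$, $\varepsilon$ and a template.

*Region.* By lower semicontinuity, there is a disc in $D$ on which $\rho g$ is as close as we wish to $2\pi h$. We use one chart, centered in this disc. It contains a square in the $\xi$ plane, with a side of order $1/\bar\delta$, on which the debris intensity is at least $1-\varepsilon$. Discard debris independently so that the intensity there is exactly $1-\varepsilon$.

*Route.* In the central half of the square, draw a square grid of mesh $10a$ with an even number of rows. Take a closed tour along its edges that visits each vertex once. Parametrize it periodically by arc length, as $\Gamma(\cdot)$. Its length $\Lambda$ is of order $\bar\delta^{-2}$. By Eq. (13),

$$\Lambda\ge c'\sqrt N,\qquad\Lambda P\ge c'N, \tag{16}$$

with $c'>0$ independent of $N$. Two points of the tour at a distance at most $8a$ lie on the same edge or on consecutive edges. They are therefore within $12a$ of each other along the tour.

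*Blocks.* Let $U_0,U_1,\dots$ be independent and uniform in the disc of radius $\varepsilon a$, and independent of the debris. Block $i$ starts at

$$X_i=\Gamma(i\varepsilon a)+U_i\quad(i\text{ even}),\qquad X_i=\Gamma(i\varepsilon a)+U_i+v\quad(i\text{ odd}).$$

Even blocks use the template and odd blocks use its reflection, both translated to the current state. Block $i$ thus ends within $3\varepsilon a$ of $X_{i+1}$. This point is then reached by uniform motion in the duration $\varepsilon a$.

All paths of a template have the same final state. Hence the initial date $t_i$ of block $i$ is deterministic, and its initial angle $\Theta_i$ depends only on $U_0,\dots,U_i$.

We use $K=\lfloor\nu/((1+\varepsilon)(1+14\varepsilon)a)\rfloor$ blocks, so both budgets are respected. For large $N$ the trajectory stays in the square and obeys the thrust bound.

In each block, choose an optimal template path by a fixed rule, without regard to the other blocks. Let $S_i$ be the set of debris it counts. Thinning a unit Poisson process to the intensity $1-\varepsilon$ keeps on average this fraction of an optimal set. Hence

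$$\mathbb E|S_i|\ge(1-\varepsilon)^2\gamma'a-o(1),\qquad Z\ge\sum_i|S_i|-\sum_{i<j}|S_i\cap S_j|. \tag{17}$$

The debris of $S_i$ have $\xi$ within $4a$ of $\Gamma(i\varepsilon a)$. So $S_i\cap S_j$ is empty unless

$$|(j-i)\varepsilon a-r\Lambda|\le12a$$

for some integer $r\ge0$, which is the number of laps between the two blocks.

*Case $r=0$.* There are at most $12/\varepsilon$ such indices $j>i$. The set $S_i$ and the orbits of its debris are independent of $U_j$. A given orbit lies in $X_j\pm W$ with probability at most $6\varepsilon^4a^2/(\pi\varepsilon^2a^2)\le2\varepsilon^2$. For each $i$, these terms contribute at most $24\varepsilon\,\mathbb E|S_i|$.

*Case $r\ge1$.* For each $r$ there are at most $25/\varepsilon$ indices $j$. For large $N$ we have $r\le1+\nu/\Lambda$ and $t_j-t_i\ge r\Lambda/2$. Condition on all the offsets $U_i$. A debris common to both blocks satisfies

$$|\xi-X_i|\le2a,\qquad|\theta(t_i)-\Theta_i|\le2a^2,\qquad|\theta(t_i)+\xi_1(t_j-t_i)-\Theta_j|\le2a^2,$$

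where the angles are taken modulo $P$.

Fix $\xi_2$ and $\theta(t_i)$. The product $\xi_1(t_j-t_i)$ ranges over an interval of length at most $4a(t_j-t_i)$. The last condition confines it to at most $2+4a(t_j-t_i)/P$ intervals of length $4a^2$. Integrating over $\xi_2$ and $\theta(t_i)$ gives

$$\mathbb E|S_i\cap S_j|\le C_a\left(\frac1P+\frac1{r\Lambda}\right).$$

For each $i$, these terms contribute at most

$$C_{a,\varepsilon}\left(\frac1P+\frac\nu{\Lambda P}+\frac{\log N}\Lambda\right).$$

This tends to zero by Eq. (16) and the assumption $n/N\to0$.

Inserting both cases in Eq. (17) gives $\mathbb EZ\ge(1-C\varepsilon)\gamma'\nu$ for large $N$. By Eq. (11), $\mathbb P(Z\le(1-\varepsilon)\mathbb EZ)\le e^{-\varepsilon^2\mathbb EZ/2}$, which is summable in $N$. Let $\varepsilon\to0$ and $\gamma'\to\gamma_+$. ∎

### 3.5 Optimal Cost

Properties 5 and 7 give $\gamma_+\le\gamma_-$. The two limits therefore have a common value $\gamma$, which is positive by Property 4. Almost surely, for every rational $b>0$,

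$$Z/n\to\gamma\,b^{3/4}.$$

If this limit exceeds 1, then eventually $\Delta V^*\le bn\delta$. If it is less than 1, then eventually $\Delta V^*\ge bn\delta$. Hence

$$\frac{\Delta V^*}{n\delta}\to c_*=\gamma^{-4/3}. \tag{18}$$

This number is defined by the reference problem alone. Property 4 gives $c_*<0.89$.

To bound it from below, take $\rho$ uniform on $D$. Property 1 applies with $p=2$, $A=\pi\rho$ and $H=\pi h$. For $\ell=b\delta$, its bound is $N(30\pi b^3n/q)^q$, which tends to zero when $30\pi b^3<1$. Thus $c_*\ge(30\pi)^{-1/3}>0.21$, and $\gamma$ is finite. This proves Theorem 1 for the model Eq. (2).

### 3.6 Active RAAN Control

Let $\tau\to\infty$, and consider the model Eq. (4). It contains the model Eq. (2), so Property 7 still holds. It remains to extend Property 5.

Define $M^\sigma(\ell,s)$ like $M(\ell,s)$, but accept an angle error at most $\sigma$ at each rendezvous.

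**Property 8 : Small angle errors.** *For fixed $\ell$, $s$ and target intensity,*

$$\lim_{\sigma\to0}\mathbb EM^\sigma(\ell,s)\le\mathbb EM(\ell+1,s+1).$$

*Proof.* For $\sigma\le1$, only the finitely many targets in a fixed bounded set can be met. Along some sequence $\sigma\to0$, the optimal paths meet the same ordered list of targets, at dates converging to $t_1\le t_2\le\dots$.

If $t_i=t_{i+1}$, the two targets have the same angle at that date. Almost surely, no three targets ever share an angle, and none has the angle 0 at the date 0. Ties are therefore isolated, and $t_1>0$.

Replace each tied leg by uniform motion between its two targets during $[t_i-\eta,t_i+\eta]$. This matches both angles exactly and does not increase the length. The other legs have durations bounded away from zero. Reparametrize them affinely to fit the new dates. Their angle errors tend to zero with $\sigma$ and $\eta$, and the bumps of Property 3 remove them at a vanishing cost.

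The whole list is thus met exactly within the budgets $(\ell+1,s+1)$. Dominated convergence completes the proof. ∎

In the proof of Property 5, the thrust changes the RAAN by at most $4\kappa a\bar\delta/3$ during one piece. In the chart this is $O(a/\bar\tau)$, which tends to zero. The count of labels is unchanged. For any fixed $\sigma$ and large $N$, the debris of a piece are met within the error $\sigma$ by a reference path with the same curve $\xi(t)$.

There are finitely many budgets $(\ell',s')$. By Property 8, we can choose $\sigma$ so that $\mathbb EM^\sigma(\ell',s')\le\mathbb EM(\ell'+1,s'+1)+1$ for all of them, at the intensity $1+\varepsilon$. Since $\varepsilon a\ge1$ and $\gamma'>1$, the added units are absorbed in the terms $C\varepsilon$. Property 5 follows for Eq. (4), and the proof of Theorem 1 is complete. ∎

## 4. Application Case

### 4.1 Example Data

Consider $N=500$ random debris near sun-synchronous conditions. Their orbits are uniform in the part of the $x$ plane where $7400<V<7500$ m/s and $97<I<100$ deg. This corresponds to altitudes of about 700 to 900 km, and to an area of $6.127\times10^4\ \mathrm{m^2/s^2}$.

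The vehicle may use any orbit with $7200\le V\le7670$ m/s and $95\le I\le102$ deg. Eq. (3) gives $g_{\max}<3.37\times10^{-10}$ rad/s per m/s.

### 4.2 Cost Bounds

Property 1 holds for finite $N$. Setting the right side of Eq. (9) to 0.01 gives Table 2. For each row, with probability at least 99%, no selection, order, schedule or control costs less than the listed value, whatever the thrust level.

| Debris removed | Duration (years) | Lower bound on $\Delta V^*$ (km/s) |
|---|---|---|
| 50 | 10 | 0.70 |
| 50 | 2.5 | 1.12 |
| 500 | 100 | 7.7 |
| 500 | 10 | 16.6 |

Table 2 : Lower bounds for the model Eq. (2)

At 5 removals per year, Eq. (5) gives $\delta\approx78$ m/s, so that $c_*\delta$ lies between 16 and 70 m/s per debris. This last figure is only indicative, because $\delta$ is not small compared with the 100 m/s width of the population.

### 4.3 Cost Sensitivities

In the regime of Theorem 1, Eq. (7) gives the following design rules.

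- Halving the cost per debris requires eight times more time per debris, or eight times more candidates.
- The number of debris that can be removed grows like $\Delta V^{3/4}(NT)^{1/4}$.
- The optimal cost is approached by working near a maximum of $\rho g$, which need not be a maximum of the density.
- The thrust level has no effect at leading order.

## 5. Conclusion

The complete mission problem has been analyzed for Edelbaum's dynamics with natural precession. For a spread random population under the conditions Eq. (6), the optimal cost obeys a cube-root law with a single universal constant. The population enters only through its size and the supremum of $\rho g$. When the time per debris also tends to infinity, active RAAN control in the sense of Eq. (4) brings no gain at leading order. This supports the passive strategy of [1] at the mission level.

When the thrust is sufficient, a simple sweep is optimal up to a constant factor for random shells, curves and regions of orbits, from $\log N$ removals up to complete removal.

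Two questions remain open. The constant $c_*$ is characterized by Eq. (18) and bracketed, but its value is not known. When a fixed fraction of the population is removed, the blocks compete for the same debris, and only the order of the cost has been obtained.

**References**

[1] Cerf, M., "Low-Thrust Transfer Between Circular Orbits Using Natural Precession," arXiv preprint, March 2015; *Journal of Guidance, Control, and Dynamics*, Vol. 39, 2016.

[2] Edelbaum, T. N., "Propulsion Requirements for Controllable Satellites," *ARS Journal*, Vol. 31, 1961, pp. 1079-1089.

[3] Cerf, M., "Multiple Space Debris Collecting Mission – Debris Selection and Trajectory Optimization," arXiv:1107.0192, 2011.

[4] Cerf, M., "Multiple Space Debris Collecting Mission – Optimal Mission Planning," arXiv:1404.1446, 2014.

[5] Di Carlo, M., Romero Martin, J. M., Vasile, M., "Automatic Trajectory Planning for Low-Thrust Active Removal Mission in Low-Earth Orbit," *Advances in Space Research*, Vol. 59, 2017.

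[6] Apa, R., Hudson, J., Romano, M., "Low-Thrust Propulsion and Drift Orbit Optimization for Multi-Client Servicing Missions in Low Earth Orbit," *The Journal of the Astronautical Sciences*, Vol. 73, 2026.

[7] Huber, P., "Verification of the Outer Space Treaty with Active Interrogation," arXiv:2610.04016, 2026.

[8] Shen, H.-X., Casalino, L., "Simple ΔV Approximation for Optimization of Debris-to-Debris Transfers," *Journal of Spacecraft and Rockets*, Vol. 58, No. 2, 2021, pp. 575-580.

[9] Huang, A., "Rapid Sequence Cost Evaluation for Multi-Spacecraft Rendezvous: A Permutation-Invariant Set Transformer," arXiv:2610.08439, 2026.

[10] Beardwood, J., Halton, J. H., Hammersley, J. M., "The Shortest Path Through Many Points," *Proceedings of the Cambridge Philosophical Society*, Vol. 55, 1959, pp. 299-327.

[11] Adler, A., Gal, O., Karaman, S., "Agility and Target Distribution in the Dynamic Stochastic Traveling Salesman Problem," arXiv:2302.00243, 2023.

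[12] Hammersley, J. M., "A Few Seedlings of Research," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 1972.

[13] Arias-Castro, E., Donoho, D. L., Huo, X., Tovey, C. A., "Connect the Dots: How Many Random Points Can a Regular Curve Pass Through?," *Advances in Applied Probability*, Vol. 37, 2005.

[14] Aldous, D., Krikun, M., "Percolating Paths Through Random Points," *ALEA*, Vol. 1, 2006.

[15] Kesten, H., "Aspects of First Passage Percolation," *Lecture Notes in Mathematics*, Vol. 1180, Springer, 1986.

[16] Boucheron, S., Lugosi, G., Massart, P., "A Sharp Concentration Inequality with Applications," *Random Structures and Algorithms*, Vol. 16, 2000, pp. 277-292. See also their *Concentration Inequalities*, Oxford University Press, 2013, Chapters 3 and 6.

**Acronyms**

| | |
|---|---|
| RAAN | Right Ascension of Ascending Node |
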